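# Joint Invariant Functions with Bounded Ridgelet Transforms Are No More Symmetric Than Fully-Connected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint group invariant function on the data-parameter domain induces a neural network and a ridgelet transform. A larger group makes the irreducibility required by Schur's lemma easier to achieve, and the hidden layers of a deep network typically generate an infinite-dimensional group. In this study, we determine how large the group can be. Let a group act transitively, with constant Jacobians, on a connected $m$-manifold. We show that if some smooth joint invariant function has a bounded injective ridgelet transform, then the group acts through a Lie group of dimension at most $m(m+1)$. No topology is assumed on the group or on the parameter domain. The fully-connected network attains the bound. Moreover, there is a sharp gap: if the dimension exceeds $m^2+1$, then the manifold is $\mathbb R^m$ and the group is affine. As a consequence, no such transform exists for formal deep networks built from translations and additive coupling layers with tanh, softplus or GELU activation.

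## 1. Introduction

A neural network can be induced from a symmetry. Sonoda et al. (2023a) showed that functions $\phi,\psi$ on a data-parameter domain $X\times\Xi$, invariant under the joint action of a group $G$, define a network $\mathtt{NN}_\phi$ and a ridgelet transform $\mathtt R_\psi$. If $L^2(X)$ is irreducible and the composite is bounded, then the composite is a scalar. Their basic example is the affine group, which yields the ridgelet transform of Murata (1996) and Candès (1998). Since irreducibility only becomes easier as $G$ grows, it is natural to ask:

> *Can a network with a ridgelet transform have more symmetry than the fully-connected network?*

In this study, we show that it cannot, provided that $\psi$ is smooth in the data and $\mathtt R_\psi$ is itself bounded. The symmetries then form a Lie group of dimension at most $m(m+1)$, where $m=\dim X$. Above dimension $m^2+1$, its identity component is that of the affine or the special affine group.

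**Remark 1.** If $\int_\Xi |d_x\psi|^2\,d\xi$ defined an invariant Riemannian metric, finite-dimensionality would be classical. This never happens in the irreducible case, because the Laplacian of the metric would commute with $G$. The proof has to work without such moments.

The question matters for depth. In the formal deep network of Sonoda et al. (2023a,b), the elements of $G$ are the hidden layers and their compositions, so a bound on $G$ limits the layers to which the theory applies. The later extension to joint-equivariant machines (Sonoda et al., 2025) treats deep fully-connected networks by letting the affine group act on the input. These works do not bound the group.

Dimension theorems for symmetry groups have a long history in geometry. The isometries of a Riemannian manifold form a Lie group of dimension at most $m(m+1)/2$ (Myers and Steenrod, 1939). For an affine connection the bound is $m(m+1)$, and gaps below the maximum were found by Egorov and by Wang and Yano (see Kobayashi, 1972). These results start from an invariant geometric structure. Here we are given only an $L^2$ inequality.

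In harmonic analysis, square integrability is known to restrict the dilation groups of wavelet transforms (Führ, 1996; Laugesen et al., 2002), and Cordero et al. (2010) bound the dimension of admissible subgroups for the metaplectic representation. There the group lies in a prescribed Lie group, and the parameter domain is the group itself. Hertle (1982) and Alberti et al. (2019) study Radon transforms that intertwine a given group. To our knowledge, the present bound is the first that allows an arbitrary transitive group with constant Jacobians and an arbitrary parameter domain.

## 2. Preliminaries

We recall the induced networks and list the facts on transformation groups that we use.

**Notation.** Throughout, $X$ is a connected, second countable smooth manifold of dimension $m\ge1$ without boundary, and $dx$ is a smooth positive density. Spaces of smooth maps carry the compact-open $C^\infty$ topology. We write $\mathrm{Aff}(m)=GL(m,\mathbb R)\ltimes\mathbb R^m$ and $\mathrm{SAff}(m)=SL(m,\mathbb R)\ltimes\mathbb R^m$. The one-dimensional Fourier transform is denoted by $\sharp$.

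### 2.1 Joint Invariant Functions and Ridgelet Transforms

Let $G$ be an abstract group acting transitively on $X$ by diffeomorphisms, and on a measure space $(\Xi,d\xi)$ by measurable bijections. We assume that each $g$ multiplies volumes in $X$ by a constant $\chi(g)>0$ and measures in $\Xi$ by $\chi(g)^{-1}$. The case $\chi=1$ is that of invariant measures, and $\chi=|\det L|$ covers the affine maps $x\mapsto Lx+t$. The regular representation on $L^2(X)$ is
$$\pi(g)f=\chi(g)^{-1/2}f\circ g^{-1}.$$

A function $\psi$ on $X\times\Xi$ is *joint $G$-invariant* if $\psi(g\cdot x,g\cdot\xi)=\psi(x,\xi)$. Two such functions $\phi,\psi$ induce
$$\mathtt{NN}_\phi[\gamma](x)=\int_\Xi\gamma(\xi)\phi(x,\xi)\,d\xi,\qquad \mathtt R_\psi[f](\xi)=\int_X f(x)\overline{\psi(x,\xi)}\,dx .$$

### 2.2 Facts on Transformation Groups

**(F1)** A locally compact group acting continuously and faithfully by diffeomorphisms on a connected manifold is a Lie group, and the action is smooth (Montgomery and Zippin, 1955, Chapter V).

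**(F2)** A connected Lie group of unipotent real matrices has closed orbits and connected stabilizers (Corwin and Greenleaf, 1990, §3.1). Hence there is a Borel map selecting one point from each orbit (Kechris, 1995, Theorem 12.16).

**(F3)** A real Lie algebra with a faithful finite-dimensional semisimple representation is reductive, and its center acts semisimply in that representation. Every nonzero nilpotent element $e$ of a real semisimple Lie algebra belongs to a triple with $[e,f]=h$, $[h,e]=2e$, $[h,f]=-2f$ (Bourbaki, I.6 and VIII.11).

**(F4)** A proper subalgebra of $\mathfrak{sl}(m,\mathbb R)$ has codimension at least $m-1$. Indeed, a maximal one of codimension $d$ gives a $d$-dimensional homogeneous space on which $SO(m)$ acts with finite kernel. The bound for isometry groups then gives $m(m-1)/2\le d(d+1)/2$.

## 3. Main Results

We define the symmetry group of a joint invariant function, state the dimension theorem, and derive it from a test on thin boxes.

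**Definition 2 (Admissible Invariant).** A joint $G$-invariant function $\psi$ is *admissible* if

- **(A1)** it is measurable in $\xi$ and $C^\infty$ in $x$;
- **(A2)** $\|\mathtt R_\psi[f]\|^2_{L^2(\Xi)}\le C\|f\|^2_{L^2(X)}$ for all $f\in C_c(X)$;
- **(A3)** $\mathtt R_\psi:C_c^\infty(X)\to L^2(\Xi)$ is injective.

Condition (A3) follows from any reconstruction formula $\mathtt{NN}_\phi\circ\mathtt R_\psi=c\,\mathrm{Id}$ with $c\ne0$. Nothing is required of $\phi$, which may be a ReLU feature. Condition (A2) is an additional hypothesis, since Sonoda et al. (2023a) assume boundedness only for the composite. It says that the parameter distribution depends continuously on the target in $L^2$.

Let $\mathcal F=C^\infty(X,\mathbb R)\setminus\{0\}$. We call its elements *features*, and we let diffeomorphisms act on them by $gv=v\circ g^{-1}$. Let $\mu$ be the sum of the images of $d\xi$ under $\xi\mapsto\operatorname{Re}\psi(\cdot,\xi)$ and $\xi\mapsto\operatorname{Im}\psi(\cdot,\xi)$, restricted to $\mathcal F$. For real $f\in C_c(X)$, (A2) reads
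$$\int_{\mathcal F}\langle f,v\rangle^2\,d\mu(v)\le C\|f\|^2,\qquad \langle f,v\rangle:=\int_X fv\,dx. \tag{1}$$
By Fatou's lemma, (1) extends to indicator functions of compact sets. The open sets $\{|\langle f,v\rangle|>1\}$ have finite measure and cover $\mathcal F$. Thus $\mu$ is a locally finite, hence regular, Borel measure on a Polish space.

**Definition 3 (Symmetry Group).** $\mathrm{Sym}(\psi)$ is the group of all diffeomorphisms $g$ of $X$ that have a constant Jacobian $\chi(g)$ and satisfy $\mu(gE)=\chi(g)^{-1}\mu(E)$ for all Borel sets $E\subset\mathcal F$.

By joint invariance, $G$ acts on $X$ through a subgroup of $\mathrm{Sym}(\psi)$.

**Theorem 4.** *Let $\psi$ be admissible. Then $\mathrm{Sym}(\psi)$ is a Lie group acting smoothly on $X$, and*
$$\dim\mathrm{Sym}(\psi)\le m(m+1).$$
*If $m\ge2$, then at least one of the following holds.*

1. *There is a diffeomorphism $X\cong\mathbb R^m$ under which $\mathrm{SAff}(m)\subset\mathrm{Sym}(\psi)\subset\mathrm{Aff}(m)$.*
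2. *$\dim\mathrm{Sym}(\psi)\le m^2+1$, and the volume-preserving subgroup has dimension at most $m^2$.*

In other words, $G$ automatically acts through a Lie group, and the affine group is the unique maximal case up to connected components. Both $m(m+1)$ and $m^2+1$ are attained (Section 4.1). The theorem does not assume irreducibility. With irreducibility, we obtain the following in Appendix C.

**Corollary 5.** *Suppose that an admissible invariant exists, that $\pi$ is irreducible, and that $G$ preserves no foliation with leaves of dimension strictly between $0$ and $m$. Then $X\cong\mathbb R^m$ and $G$ acts by affine maps.*

We prepare the proof of Theorem 4 in four steps.

**Lemma 6.** *For each $x\in X$, the covectors $dv(x)$ with $v\in\operatorname{supp}\mu$ and $v(x)\neq0$ span $T_x^*X$.*

*Proof.* By transitivity, the span has a dimension $k$ independent of $x$. Suppose $k<m$. Choose $k$ such features with independent differentials at one point, and extend them to local coordinates $u_1,\dots,u_m$. On a small coordinate box, the span is that of $du_1,\dots,du_k$. So every $v\in\operatorname{supp}\mu$ satisfies $\partial_{u_m}(v^2)=0$ there, and hence does not depend on $u_m$. A nonzero real test function $f$ with $f\,dx=(\partial_{u_m}w)\,du$, where $w$ is supported in the box, now contradicts (A3). ∎

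**Proposition 7.** *$\mathrm{Sym}(\psi)$ is a second countable Lie group acting smoothly on $X$.*

See Appendix A for the proof. The identity component is transitive, so $X$ has a real-analytic structure in which the action is analytic. Let $\mathfrak g$ be the Lie algebra of $\mathrm{Sym}(\psi)$, regarded as an algebra of vector fields, and let $\mathfrak n$ be its largest nilpotent ideal. Each $Y\in\mathfrak g$ has constant divergence, and the divergence vanishes on $[\mathfrak g,\mathfrak g]$.

Fix $o\in X$, and put $V=T_oX$ and $\mathfrak h=\{Y\in\mathfrak g:Y(o)=0\}$. For $Y\in\mathfrak h$, let $DY\in\mathrm{End}(V)$ be its linear part at $o$. Then $\operatorname{tr}DY=\operatorname{div}Y$.

**Lemma 8.** *If $Y\in\mathfrak h$ and $DY=0$, then $Y\in\mathfrak n$.*

See Appendix B for the proof. The next lemma is the key estimate. It tests (1) on a thin box, as in Knapp's example in Fourier restriction theory (see Strichartz, 1977). We write $j^rv$ for the $r$-jet of $v$ at $o$.

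**Lemma 9 (Thin Box Test).** *Let $(y,z)\in\mathbb R^{m-n}\times\mathbb R^n$ be coordinates centered at $o$. Let $\mathfrak d\subset\mathfrak g$ be a subalgebra whose elements have, near $o$, the form*
$$\alpha\cdot\partial_y+\beta\cdot\partial_z,\qquad \alpha=O(|z|),\quad\beta=O(|z|^2). \tag{2}$$
*Then, for every $r$ and $\mu$-almost every $v$ with $v(o)\ne0$,*
$$\dim\{j^r(Yv):Y\in\mathfrak d\}\le n.$$

*Proof.* The elements of $\mathfrak d$ have nilpotent linear parts. They are therefore divergence-free, so their flows preserve $\mu$. They also act nilpotently on the space $J$ of $r$-jets at $o$.

*Step 1: coordinates along orbits.* By Engel's theorem, choose $Y_1,\dots,Y_p\in\mathfrak d$ whose images form a basis of the image of $\mathfrak d$ in $\mathrm{End}(J)$, such that the images of $Y_{a+1},\dots,Y_p$ span an ideal $\mathfrak e_a$ for every $a$. Let $U_a=\exp\mathfrak e_a\subset GL(J)$. For $w\in J$ put
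$$A(w)=\{a:Y_aw\notin\mathfrak e_aw\}.$$
Then $|A(w)|=\dim\mathfrak dw$.

The set $J_a=\{w:a\in A(w)\}$ is $U_{a-1}$-invariant. By (F2), the stabilizer in $U_{a-1}$ of any point of $J_a$ lies in $U_a$. Write $w\in J_a$ as $hw_0$, where $h\in U_{a-1}$ and $w_0$ is the point of the orbit selected in (F2). The class of $h$ in $U_{a-1}/U_a\cong\mathbb R$ is then well defined. This gives a Borel function $\tau_a:J_a\to\mathbb R$ with
$$\tau_a(\exp(sY_a)hw)=\tau_a(w)+s\qquad(s\in\mathbb R,\ h\in U_a). \tag{3}$$

*Step 2: many disjoint copies of one set.* Suppose the lemma fails. By countable exhaustion, we can find a set $E$ with $0<\mu(E)<\infty$, an index set $A$ of size $t>n$, constants $c,M,\eta>0$, and a common sign, such that every $v\in E$ satisfies
$$A(j^rv)=A,\qquad |\tau_a(j^rv)|<M/2\ \ (a\in A),\qquad \pm v\ge c\ \text{ on } Q:=\{|y|\le\eta,\ |z|\le\eta\}.$$
For $s\in(M\mathbb Z)^A$ put $g_s=\prod_{a\in A}\exp(s_aY_a)$, with indices increasing from left to right.

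The sets $g_sE$ are pairwise disjoint. Indeed, suppose $g_sv=g_{s'}v'$ with $v,v'\in E$, and let $a$ be the first index with $s_a\ne s'_a$. Cancel the common left factors and apply (3). This gives $s_a+\tau_a(j^rv)=s'_a+\tau_a(j^rv')$, which contradicts $|s_a-s'_a|\ge M$.

*Step 3: all the copies are visible on one box.* Let $K_\delta=\{|y|\le\eta/2,\ |z|\le\delta\}$. While $|z|\le2\delta$, the fields (2) move $y$ with speed $O(\delta)$ and $z$ with speed $O(\delta^2)$. Hence there is $\varepsilon>0$ such that, for all small $\delta$,
$$g_s^{-1}K_\delta\subset Q\qquad\text{whenever }\max_a|s_a|\le\varepsilon/\delta .$$
For these $s$, every feature in $g_sE$ satisfies $\pm v\ge c$ on $K_\delta$. Applying (1) to the indicator function of $K_\delta$ gives
$$\Big(\frac{\varepsilon}{M\delta}\Big)^{t}\mu(E)\,c^2\operatorname{vol}(K_\delta)^2\le C\operatorname{vol}(K_\delta).$$
Since $\operatorname{vol}(K_\delta)\asymp\delta^n$ and $t>n$, this fails as $\delta\to0$. ∎

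*Proof of Theorem 4.* By Proposition 7, it remains to study $\mathfrak g$. Steps 1–3 treat the case $\mathfrak n\ne0$. They show that the nonlinear elements of $\mathfrak h$ cannot make up for the linear parts excluded by an invariant flag.

*Step 1: an invariant flag.* Put $\mathfrak n^0=\mathfrak g$, $\mathfrak n^1=\mathfrak n$, and $\mathfrak n^{j+1}=[\mathfrak n,\mathfrak n^j]$ for $j\ge1$. Let $\mathfrak n^s$ be the last nonzero term, which is abelian. Let $N^j$ be the corresponding connected normal subgroups, and put
$$L_j=N^j\cdot o,\qquad V_j=T_oL_j,\qquad k_j=\dim V_j.$$
Then $m=k_0\ge k_1\ge\dots\ge k_s>k_{s+1}=0$. Write $k=k_s$.

The orbits of $N^j$ form an invariant foliation. Hence $DY$ preserves the flag $(V_j)$ for every $Y\in\mathfrak h$. The endomorphisms preserving this flag form a space of dimension $m^2-\Delta$, where
$$\Delta=\sum_{j=1}^s(k_j-k_{j+1})(m-k_j).$$
Put $\mathfrak u=\{Y\in\mathfrak h: DY(V)\subset V_s,\ DY(V_s)=0\}$. The endomorphisms with these two properties preserve the flag and form a space of dimension $k(m-k)$. Therefore
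$$\dim\mathfrak h/\mathfrak u\le m^2-\Delta-k(m-k). \tag{4}$$

*Step 2: features adapted to the flag.* For $0\le j\le s$, define the subalgebra
$$\mathfrak d_j=\{Y\in\mathfrak h:\ Y=0\text{ on }L_j,\ DY(V)\subset V_j\}.$$
Take a chart $(y,z)$ in which the $N^j$-orbits are locally given by $z=\text{const}$. Since the foliation is invariant, the $z$-component of any $Y\in\mathfrak g$ depends only on $z$. So $\mathfrak d_j$ satisfies (2) with $n=m-k_j$.

By analyticity and finite-dimensionality, we can fix $r\ge1$ such that, for all $j$ and $Y\in\mathfrak g$, the restriction $Y|_{L_j}$ vanishes whenever its $r$-jet at $o$ does. A set of full measure is dense in $\operatorname{supp}\mu$. So Lemmas 6 and 9 provide features $v_1,\dots,v_m$, with independent differentials at $o$, such that
$$\dim\{j^r(Yv_a):Y\in\mathfrak d_j\}\le m-k_j\qquad\text{for all }a,j. \tag{5}$$
Order them so that $dv_1,\dots,dv_{k_j}$ restrict to a basis of $V_j^*$ for every $j$.

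*Step 3: $\dim\mathfrak u\le\Delta$.* Put $\mathfrak u_a=\{Y\in\mathfrak u: j^r(Yv_b)=0\text{ for }1\le b\le a\}$. We claim that
$$\mathfrak u_{k_{j+1}}\subset\mathfrak d_j\qquad(0\le j\le s). \tag{6}$$

First let $j=s$, so that $\mathfrak u_{k_{j+1}}=\mathfrak u$. Take $Y\in\mathfrak u$ and $Z\in\mathfrak n^s$. Then $[Z,Y](o)=0$ because $DY(V_s)=0$, and $[Z,[Z,Y]]=0$ because $\mathfrak n^s$ is an abelian ideal. Thus $\mathrm{Ad}(\exp Z)Y$ vanishes at $o$ for every such $Z$. This means that $Y=0$ on $L_s$, so $Y\in\mathfrak d_s$.

Next let $j<s$ and $Y\in\mathfrak u_{k_{j+1}}$. We have $dv_b\circ DY=0$ for $b\le k_s$, while $DY(V)\subset V_s$. Hence $DY=0$, and $Y\in\mathfrak n$ by Lemma 8. It follows that $\mathrm{Ad}(h^{-1})Y\in Y+\mathfrak n^{j+1}$ for all $h\in N^j$. Since $Y(o)=0$, the field $Y$ is tangent to the $N^{j+1}$-orbits at every point of $L_j$.

Near $o$ we can therefore write $Y|_{L_j}=\sum_{i\le k_{j+1}}c_iZ_i$, where the $Z_i\in\mathfrak n^{j+1}$ give a basis of $V_{j+1}$ at $o$. The matrix $(Z_iv_b)_{i,b\le k_{j+1}}$ is invertible at $o$, so each function $c_i$ has zero $r$-jet. By the choice of $r$, we get $Y=0$ on $L_j$. This proves (6).

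For $k_{j+1}<a\le k_j$, (5) and (6) give $\dim\mathfrak u_{a-1}/\mathfrak u_a\le m-k_j$. Also $\mathfrak u_{k_1}\subset\mathfrak d_0=0$. Summing over $a$ yields $\dim\mathfrak u\le\Delta$. Together with (4),
$$\dim\mathfrak h\le m^2-k(m-k).$$
For the divergence-free part of $\mathfrak h$, the linear parts are traceless, so this bound improves by one. If $k<m$, then $k(m-k)\ge m-1$, and alternative 2 holds.

*Step 4: the remaining cases.* If $\mathfrak n=0$, the map $Y\mapsto DY$ is injective on $\mathfrak h$ by Lemma 8. If $k=m$, it is injective because its kernel is $\mathfrak u$ and $\Delta=0$. In both cases $\mathfrak h$ embeds in $\mathfrak{gl}(V)$, so $\dim\mathfrak g\le m(m+1)$.

Let $m\ge2$. If $\mathfrak h\not\supset\mathfrak{sl}(V)$, then (F4) gives $\dim(\mathfrak h\cap\mathfrak{sl}(V))\le m^2-m$, and alternative 2 holds.

Otherwise $\mathfrak h$ is $\mathfrak{sl}(V)$ or $\mathfrak{gl}(V)$, and $\mathfrak g=\mathfrak h\oplus V$ as an $\mathfrak h$-module. The irreducible $\mathfrak h$-module $\Lambda^2V$ does not occur in this sum, so $[V,V]=0$. Thus $V=\mathfrak n$ is a transitive abelian ideal, and $X=V/\Lambda$ for a discrete subgroup $\Lambda$. Since $\Lambda$ is invariant under $SL(V)$, it is trivial. Finally, $\mathrm{Sym}(\psi)$ normalizes the translations and is therefore affine. This is alternative 1. ∎

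## 4. Examples

### 4.1 Fully-Connected Networks

**Example 1.** Let $X=\mathbb R^m$, $\Xi=\mathbb R^m\times\mathbb R$ and $\psi(x,(a,b))=\rho(a\cdot x-b)$, where $\rho$ is a derivative of the Gaussian of odd order at least $m$. This function is joint $\mathrm{Aff}(m)$-invariant (Sonoda et al., 2023a). Plancherel's theorem gives
$$\|\mathtt R_\psi[f]\|^2=(2\pi)^{m-1}\int_{\mathbb R}|\rho^\sharp(\omega)|^2|\omega|^{-m}d\omega\;\|f\|^2 .$$
So $\psi$ is admissible, and the bound $m(m+1)$ is attained.

**Example 2.** Restrict Example 1 to the parameters with $a_m>0$. Since $\rho$ is odd, the squared norm is halved, and $\psi$ remains admissible. Its symmetry group contains
$$P=\{x\mapsto Lx+t:\ Le_m\in\mathbb R_{>0}\,e_m\},\qquad\dim P=m^2+1.$$

Conversely, let $g\in\mathrm{Sym}(\psi)$. For almost every $(a,b)$ we have $\rho\circ\theta=\rho\circ\theta'$, where $\theta=a\cdot g^{-1}(x)-b$ and $\theta'=a'\cdot x-b'$ for some $(a',b')$ with $a'_m>0$. Both functions are surjective with connected level sets, and $\rho$ has finite fibers. So $\theta=h\circ\theta'$ for a homeomorphism $h$ of $\mathbb R$ with $\rho\circ h=\rho$.

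The opposite signs of $\rho$ near $\pm\infty$ force $h$ to be increasing. Then $h$ fixes the finitely many local extrema of $\rho$ and is the identity on each interval of monotonicity. Hence $\theta=\theta'$, which implies $g\in P$. Thus $\mathrm{Sym}(\psi)=P$, and the gap in Theorem 4 is sharp.

### 4.2 Formal Deep Networks

**Example 3.** Let $m\ge2$ and let $\sigma$ be smooth. Suppose that $G$ contains the translations of $\mathbb R^m$ and the volume-preserving coupling layers
$$x\mapsto x+s\,\sigma(x_1)e_m\qquad(s\in\mathbb R).$$
*If an admissible invariant exists on any parameter domain, then $\sigma$ is affine or of the form $A+Be^{\lambda t}$.*

Indeed, let $W$ be the span of $1$ and the translates of $\sigma$. The fields $w(x_1)\partial_m$ with $w\in W$ lie in $\mathfrak g$. So $W$ is finite-dimensional. It is therefore closed under differentiation and consists of analytic functions.

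Apply Lemma 9 with $z=x_1$ to the fields with $w(0)=0$. Taking $r$ large and a feature with $\partial_mv(0)\ne0$, which Lemma 6 provides, we get $\dim W-1\le1$. Hence $\sigma'\in\operatorname{span}\{1,\sigma\}$, and the claim follows. This excludes tanh, softplus, GELU and all nonlinear polynomials.

**Example 4.** Irreducibility alone gives no bound on the dimension. The maps
$$(x_1,x_2)\mapsto(cx_1+t,\ x_2/c+p(x_1)),\qquad c\ne0,\quad\deg p\le d,$$
form an area-preserving Lie group of dimension $d+3$.

For $d\ge1$ this group acts irreducibly on $L^2(\mathbb R^2)$. After a Fourier transform in $x_2$, the shears become the multipliers $e^{-i\omega p(x_1)}$, which separate the points with $\omega\neq0$. A commuting operator is therefore a multiplier. Invariance under $(x_1,\omega)\mapsto(cx_1+t,c\omega)$ makes it constant.

Nevertheless, Example 3 shows that no admissible invariant exists for $d\ge2$.

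### 4.3 A Network on a Foliated Domain

**Example 5.** The foliation hypothesis in Corollary 5 is needed. Let $X$ be the quotient of $\mathbb S^1\times\mathbb R^2$ by $(e,y)\sim(-e,-y)$. Let $G$ consist of the maps
$$(e,y)\mapsto(Qe,\ Ly+Be),\qquad Q\in SO(2),\ L\in SL(2,\mathbb R),\ B\in\mathbb R^{2\times2},$$
acting on $\Xi=\mathbb R^2\times\mathbb R^2$ by $(a,b)\mapsto(L^{-\top}a,\ Q(b+B^\top L^{-\top}a))$. Both actions preserve measure.

For an even Schwartz function $\rho$, the function $\psi=\rho(a\cdot y-b\cdot e)$ is joint invariant. Plancherel's theorem in $b$, in polar coordinates, followed by integration in $a$, gives
$$\|\mathtt R_\psi[f]\|^2=\mathrm{const}\cdot\int_{\mathbb R}|\rho^\sharp(\omega)|^2|\omega|^{-3}d\omega\;\|f\|^2 .$$
So $\psi$ is admissible when $\rho\neq0$ has mean zero. Irreducibility follows as in Example 4, using a Fourier transform in $y$. Yet $X$ is not simply connected.

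## 5. Discussion

We showed that a bounded injective ridgelet transform restricts a transformation group as strongly, in dimension, as an affine connection does. The two requirements of the group theoretic method pull in opposite directions. Irreducibility needs enough symmetry, while boundedness forbids too much. The fully-connected network lies exactly at the upper limit.

In particular, if the hidden layers of a formal deep network generate a transitive group with an admissible invariant, then their compositions of all depths lie in a single Lie group with at most $m(m+1)$ continuous parameters. This restricts equivariant reconstruction on all of $L^2(X)$. It does not restrict the universality of deep networks, or reconstruction on a proper invariant subspace.

The proof uses transitivity, constant Jacobians, smoothness of $\psi$, and boundedness of $\mathtt R_\psi$ itself. It does not cover groups generated by ReLU layers, or pairs $(\phi,\psi)$ for which only the composite is bounded. We also do not know whether every symmetry is determined by its first derivative and value at one point.

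## References

- G. S. Alberti, F. Bartolucci, F. De Mari, and E. De Vito. Unitarization and inversion formulae for the Radon transform between dual pairs. *SIAM J. Math. Anal.*, 51:4356–4381, 2019.
- N. Bourbaki. *Lie Groups and Lie Algebras*, Chapters 1–3 and 7–9. Springer.
- E. J. Candès. *Ridgelets: Theory and Applications*. PhD thesis, Stanford University, 1998.
- E. Cordero, F. De Mari, K. Nowak, and A. Tabacco. Dimensional upper bounds for admissible subgroups for the metaplectic representation. *Math. Nachr.*, 283, 2010.
- L. Corwin and F. P. Greenleaf. *Representations of Nilpotent Lie Groups and Their Applications, Part I*. Cambridge University Press, 1990.
- D. van Dantzig and B. L. van der Waerden. Über metrisch homogene Räume. *Abh. Math. Sem. Univ. Hamburg*, 6, 1928.
- H. Führ. Wavelet frames and admissibility in higher dimensions. *J. Math. Phys.*, 37, 1996.
- A. Hertle. A characterization of Fourier and Radon transforms on Euclidean space. *Trans. Amer. Math. Soc.*, 273:595–607, 1982.
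- A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- S. Kobayashi. *Transformation Groups in Differential Geometry*. Springer, 1972.
- R. S. Laugesen, N. Weaver, G. L. Weiss, and E. N. Wilson. A characterization of the higher dimensional groups associated with continuous wavelets. *J. Geom. Anal.*, 12:89–102, 2002.
- D. Montgomery and L. Zippin. *Topological Transformation Groups*. Interscience, 1955.
- N. Murata. An integral representation of functions using three-layered networks and their approximation bounds. *Neural Networks*, 9:947–956, 1996.
- S. B. Myers and N. E. Steenrod. The group of isometries of a Riemannian manifold. *Ann. of Math.*, 40:400–416, 1939.
- S. Sonoda, H. Ishi, I. Ishikawa, and M. Ikeda. Joint group invariant functions on data-parameter domain induce universal neural networks. arXiv:2310.03530, 2023a.
- S. Sonoda, Y. Hashimoto, I. Ishikawa, and M. Ikeda. Deep ridgelet transform: Voice with Koopman operator proves universality of formal deep networks. arXiv:2310.03529, 2023b.
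- S. Sonoda, Y. Hashimoto, I. Ishikawa, and M. Ikeda. Deep ridgelet transform and unified universality theorem for deep and shallow joint-group-equivariant machines. *ICML*, 2025. arXiv:2405.13682.
- R. S. Strichartz. Restrictions of Fourier transforms to quadratic surfaces and decay of solutions of wave equations. *Duke Math. J.*, 44:705–714, 1977.
- A. Weil. *L'intégration dans les groupes topologiques et ses applications*. Hermann, 1940.

## Appendix A. Proof That the Symmetry Group Is a Lie Group

We adapt two classical ideas. The first, from Weil's (1940) converse to Haar's theorem, is that a small group element cannot move a compact set of positive measure off itself. The second is the use of an invariant radius, as in van Dantzig and van der Waerden (1928).

### A.1 Preliminaries

Let $\mathcal Z=X\times\mathcal F^m$, with the diagonal action, and regard $\mathbf v\in\mathcal F^m$ as a map $X\to\mathbb R^m$. Define $\mathrm{rad}(x,\mathbf v)$ as the supremum of those $t\in(0,1]$ for which there is a smooth map $S$ from the ball of radius $t$ about $\mathbf v(x)$ to $X$ with
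$$\mathbf v\circ S=\mathrm{id},\qquad S(\mathbf v(x))=x.$$
Put $\mathrm{rad}=0$ if there is no such $t$. The map $S=S_{x,\mathbf v}$ is unique, and
$$\mathrm{rad}(gx,g\mathbf v)=\mathrm{rad}(x,\mathbf v),\qquad S_{gx,g\mathbf v}=g\circ S_{x,\mathbf v}. \tag{7}$$

These inverses are *stable*. Suppose $(x_n,\mathbf v_n)\to(x,\mathbf v)$ and $0<t<\mathrm{rad}(x,\mathbf v)$. Then $\mathbf v_n\circ S_{x,\mathbf v}\to\mathrm{id}$ in $C^\infty$. By the inverse function theorem, $\mathrm{rad}(x_n,\mathbf v_n)>t$ for large $n$, and on the ball of radius $t$ about $\mathbf v(x)$,
$$S_{x_n,\mathbf v_n}=S_{x,\mathbf v}\circ(\mathbf v_n\circ S_{x,\mathbf v})^{-1}\longrightarrow S_{x,\mathbf v}\quad\text{in }C^\infty.$$
In particular, $\mathrm{rad}$ is lower semicontinuous.

For real $f\in C_c(X)$, define a measure on $\mathcal Z$ by
$$P_f=f^2dx\otimes\big(\langle f,v\rangle^2d\mu(v)\big)^{\otimes m}.$$
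By (1), $P_f$ is finite, and $f\mapsto P_f$ is Lipschitz in total variation on $L^2$-bounded sets. For $g\in\mathrm{Sym}(\psi)$ we have $\langle\pi(g)f,gv\rangle=\chi(g)^{1/2}\langle f,v\rangle$, and therefore
$$g_*P_f=P_{\pi(g)f}. \tag{8}$$

**Lemma 10.** *Every $y\in X$ has an open neighborhood $B$ with the following property. For each nonzero $f\ge0$ in $C_c(B)$ there is $\eta>0$ such that, whenever $g_n\in\mathrm{Sym}(\psi)$ and a real $f'\in C_c(X)$ satisfy $\|\pi(g_n)f-f'\|<\eta$ for all $n$, a subsequence of $(g_n)$ converges in $C^\infty(B,X)$.*

*Proof.* By Lemma 6, choose $\mathbf v^0\in(\operatorname{supp}\mu)^m$ whose components are nonzero at $y$ and have independent differentials there. Choose $\varepsilon>0$ with $\mathrm{rad}(y,\mathbf v^0)>2\varepsilon$. By stability, there are a connected open neighborhood $B$ of $y$ and an open neighborhood $\mathcal O$ of $\mathbf v^0$ such that, for all $(x,\mathbf v)\in B\times\mathcal O$:

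- $\mathrm{rad}(x,\mathbf v)>2\varepsilon$;
- $\mathbf v(B)$ lies in the $\varepsilon$-ball about $\mathbf v(x)$, and $S_{x,\mathbf v}\circ\mathbf v=\mathrm{id}$ on $B$;
- no component of $\mathbf v$ vanishes anywhere on $B$.

The last property gives $P_f(B\times\mathcal O)>0$. Choose a compact set $\mathcal K\subset B\times\mathcal O$ with $P_f(\mathcal K)=3\kappa>0$. Choose $\eta$ so that the hypothesis implies $\|P_{\pi(g_n)f}-P_{f'}\|<\kappa$. By (8), $P_{f'}(g_n\mathcal K)>2\kappa$.

By Lusin's theorem, there is a compact set $\mathcal K'\subset\mathcal Z$ on which $\mathrm{rad}$ is continuous and whose complement has $P_{f'}$-measure less than $\kappa$. So there are points $(x_n,\mathbf v_n)\in\mathcal K$ with
$$(x'_n,\mathbf v'_n):=(g_nx_n,\ g_n\mathbf v_n)\in\mathcal K'.$$
Pass to a subsequence along which both sequences converge. By (7) and continuity on $\mathcal K'$, the limit of $(x'_n,\mathbf v'_n)$ has radius at least $2\varepsilon$. Again by (7), we have $g_n=S_{x'_n,\mathbf v'_n}\circ\mathbf v_n$ on $B$. This converges by stability. ∎

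### A.2 Proof of Proposition 7

First, $\mathrm{Sym}(\psi)$ is closed in the second countable metrizable group $\mathrm{Diff}(X)$. Suppose $g_n\to g$ with $g_n\in\mathrm{Sym}(\psi)$. Then $g$ has constant Jacobian, and Fatou's lemma gives $\mu(g^{-1}O)\le\chi(g)\mu(O)$ for every open $O\subset\mathcal F$. The same argument for $g^{-1}$ gives equality. By regularity, the equality extends to Borel sets.

Take $B,f,\eta$ from Lemma 10. The set
$$\mathcal U=\{g\in\mathrm{Sym}(\psi):\ \|\pi(g)f-f\|<\eta,\ \ 1/2<\chi(g)<2\}$$
is a symmetric neighborhood of the identity. We show that it is relatively compact.

Let $g_n\in\mathcal U$. Passing to a subsequence, we may assume that $\chi(g_n)$ converges and that $g_n$ converges on $B$. Fix a countable base of $X$. By a diagonal argument, we may also assume that on each basic open set either $g_n$ converges in $C^\infty$ or no subsequence does. Let $\Omega\ne\emptyset$ be the union of the basic sets of the first kind. The limit $g:\Omega\to X$ has nonzero constant Jacobian, so it is a local diffeomorphism.

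Suppose that $y\in\partial\Omega$, and let $B'$ be the neighborhood of $y$ given by Lemma 10. Choose a nonzero continuous $f_1\ge0$ with compact support in a ball in $B'\cap\Omega$ on which $g$ is injective. Then $\pi(g_n)f_1$ converges in $L^2$ to a function in $C_c(X)$. By Lemma 10, a subsequence of $(g_n)$ converges on $B'$. Hence $B'\subset\Omega$, a contradiction. Since $X$ is connected, $\Omega=X$.

The same argument applies to $g_n^{-1}\in\mathcal U$, so the limit is a diffeomorphism. It lies in $\mathrm{Sym}(\psi)$ by closedness. Thus $\mathrm{Sym}(\psi)$ is locally compact, and (F1) completes the proof. ∎

## Appendix B. Proof of Lemma 8

This is an application of standard $\mathfrak{sl}_2$ theory. Filter $\mathfrak g$ by the order of vanishing at $o$. By analyticity, the filtration ends at $0$. For $H\in\mathfrak h$, the action of $\operatorname{ad}H$ on leading Taylor terms is induced by $DH$. Consequently,
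$$DH\text{ is nilpotent}\ \Longrightarrow\ \operatorname{ad}H\text{ is nilpotent}. \tag{9}$$

Let $\mathfrak g=\mathfrak g_0\supset\dots\supset\mathfrak g_q=0$ be a composition series of the adjoint module, with factors $M_i=\mathfrak g_i/\mathfrak g_{i+1}$. By Engel's theorem, the kernel of the action on $\bigoplus_iM_i$ is $\mathfrak n$.

Suppose that $DY=0$ but the image $\bar Y$ in $\mathfrak g/\mathfrak n$ is nonzero. By (9), $\bar Y$ acts nilpotently on $\bigoplus_iM_i$. By (F3), it is a nilpotent element of the semisimple part of $\mathfrak g/\mathfrak n$. So there is $Z\in\mathfrak g$ such that, with $H=[Y,Z]$, the images $(\bar Y,\bar H,\bar Z)$ form an $\mathfrak{sl}_2$-triple.

Since $DY=0$, we have $[Y,\mathfrak g_i]\subset\mathfrak h\cap\mathfrak g_i$. In particular, $H\in\mathfrak h$. Moreover, $\mathfrak g/\mathfrak h$ has an $H$-invariant filtration whose factors are quotients of $M_i/\bar YM_i$. The eigenvalues of $\bar H$ on these spaces are lowest weights, so they are nonpositive integers.

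On the other hand, the trace of $\operatorname{ad}H$ on $\mathfrak g/\mathfrak h$ is $-\operatorname{div}H$, which is zero because $H$ is a commutator. All the eigenvalues therefore vanish, and $DH$ is nilpotent. By (9), $\operatorname{ad}H$ is nilpotent. This contradicts $[\bar H,\bar Y]=2\bar Y$. ∎

## Appendix C. Proof of Corollary 5

Suppose first that $\mathfrak n\ne0$. The orbits of the abelian group $N^s$ form a $G$-invariant foliation of positive dimension, so $N^s$ is transitive. Thus $X\cong\mathbb R^p\times\mathbb T^q$, and $G$ normalizes its translations. If $q>0$, averaging over $\mathbb T^q$ is a nontrivial projection commuting with $\pi$. Hence $q=0$, and $G$ is affine.

It remains to exclude $\mathfrak n=0$, in which case $\mathfrak g$ is semisimple. Identify $\mathfrak g$ with $\mathfrak g^*$ by the Killing form, so that $T_o^*X=\mathfrak h^\perp$.

For $d\ge1$, the polynomial $p_d(Y)=\operatorname{tr}\big((\operatorname{ad}Y)^d\big)$ is invariant under all automorphisms of $\mathfrak g$. Its symmetrization in the enveloping algebra is a differential operator on $C_c^\infty(X)$ commuting with $\pi$. This operator has a formal adjoint and is therefore closable. By the polar decomposition and Schur's lemma, it is a scalar. Its principal symbol of order $d$ at $o$ is $p_d|_{\mathfrak h^\perp}$, which must vanish.

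Thus $\mathfrak h^\perp$ consists of ad-nilpotent elements. The case $d=2$ gives $\mathfrak h^\perp\subset\mathfrak h$. Since $[\mathfrak h,\mathfrak h^\perp]\subset\mathfrak h^\perp$, the space $\mathfrak h^\perp$ is a subalgebra. Its complexification therefore lies in $[\mathfrak b,\mathfrak b]$ for some Borel subalgebra $\mathfrak b$ of $\mathfrak g_{\mathbb C}$. Taking orthogonal complements gives $\mathfrak h_{\mathbb C}\supset\mathfrak b$.

A strictly dominant element of a Cartan subalgebra of $\mathfrak b$ then has negative trace on $\mathfrak g_{\mathbb C}/\mathfrak h_{\mathbb C}\ne0$. This is impossible, since the divergence vanishes on $\mathfrak g=[\mathfrak g,\mathfrak g]$. ∎
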